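\documentclass[aps,onecolumn,letterpaper,nofootinbib,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Closing the Gap in the Quantum Reverse Shannon Theorem for Mixed-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khanian and Leung studied the simulation of a quantum channel on an input whose joint state with a reference is mixed. They found the qubit rate with free entanglement. For the unassisted rate they gave an upper and a lower bound, and left open whether these agree. We prove that they agree for every finite-dimensional channel and i.i.d.\ source. Their common value is given by a regularized formula with no error parameter, and at every higher rate the error can be made exponentially small. Setting the error to zero in their functional does not give this value, and can overestimate it by an arbitrarily large amount. We also determine, in regularized form, the trade-off between consumed qubits, ebits and shared randomness. Finally, we prove an exponential strong converse when entanglement or shared randomness is unlimited. For the unassisted rate we prove one only for isometric channels on sources with no redundant part.
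\end{abstract}
\maketitle

\section{Introduction}

A reverse Shannon theorem determines how much noiseless communication is needed to reproduce the action of a noisy channel \cite{BSST,BDHSW,BCR}. Khanian and Leung \cite{KL} formulated one model that contains the classical, quantum, feedback and non-feedback versions of this task. A channel $\cN:A\to BK$ acts on copies of a mixed state $\rho^{AR}$. The receiver must obtain $B$, the sender keeps $K$, and the correlations with the reference $R$ must be reproduced.

With free entanglement, they showed that the optimal qubit rate is a single-letter quantity $a(\rho,0)$ \cite[Theorem 6]{KL}. For the unassisted rate $Q^*$ they proved \cite[Theorem 8]{KL}
\begin{equation}\label{eq:KL}
 \lim_{\gamma\to0}\lim_{n\to\infty}\frac1n u(\rho^{\ox n},\gamma)\;\le\; Q^*\;\le\;\lim_{n\to\infty}\frac1n u(\rho^{\ox n},n^{-9}),
\end{equation}
where $u(\cdot,\gamma)$ is an entropy minimized over maps with error $\gamma$. They showed that the bounds meet for pure inputs, for fully classical inputs and for the identity channel. In all three cases the answer is the regularization of $u(\cdot,0)$. They left open the general case, as well as the trade-off with shared randomness.

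We prove the following for all finite-dimensional $\rho^{AR}$ and $\cN$.
\begin{enumerate}
\item Both inequalities in (\ref{eq:KL}) are equalities (Theorem~\ref{thm:unassisted}). Moreover,
\begin{equation}\label{eq:main}
 Q^*=\inf\frac1m\Big[S(B^mE'|W)+\max\big\{I(W:R^mR'^m),\,I(W:B^mK^mR^m)\big\}\Big].
\end{equation}
Here $R'$ purifies the source. The infimum is over $m$ and over instruments $A^m\to B^mK^mE'$, with classical outcome $W$, that produce the target state on $B^mK^mR^m$ exactly. Above $Q^*$ the error can be made exponentially small.
\item Three regularized inequalities describe all achievable rates of consumption of qubits, ebits and shared randomness (Theorem~\ref{thm:region}).
\item Below $a(\rho,0)$ the fidelity decays exponentially, whatever state the parties share. It also does so outside the qubit--ebit region for unlimited shared randomness (Theorem~\ref{thm:strong}).
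\end{enumerate}
We also give sources and channels for which the regularization of $u(\cdot,0)$ exceeds $Q^*$ by an arbitrarily large amount (Proposition~\ref{prop:plane}). The pattern of the three solved cases therefore does not persist. A strong converse for $Q^*$ remains open in general. We obtain it for isometric $\cN$ on sources with no redundant Koashi--Imoto part (Proposition~\ref{prop:feedback}).

The closest earlier results are the following. For pure inputs, and for classical inputs of which $R$ is a copy, $Q^*$ is a regularized entanglement of purification \cite{THLD,Hayashi,BDHSW}. Chen and Winter \cite{CW} bounded that quantity by covering with a classical variable, as our direct part does. For classical channels and classical communication, Hamdi and G\"und\"uz \cite{HG}, extending Cuff \cite{Cuff}, found a single-letter rate region. Their region contains the classical analogues of the two mutual informations in (\ref{eq:main}). For the identity channel, the qubit--ebit region is due to Khanian and Winter \cite{KW} and its exponential strong converse to Kuroiwa \cite{Kuroiwa}. The strong converse exponent of \cite{Exponent} concerns worst-case inputs, where the simulation must meet a stricter criterion.

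Our converses rest on an inequality that compares a correlated state with independent copies of its average one-letter marginal. For the entanglement cost, this inequality was recently proved in \cite{PG,MRS,Schmitt,Wyderka,Lami}. We use the strategy of Parentin and Ganardi \cite{PG}, see also \cite{Wyderka,Lami}: hide a small fraction $t$ of correlated blocks among independent letters by a random permutation. Our functionals contain entropies of overlapping systems with both signs, so monotonicity under local operations and classical communication is not available. Instead we cancel the error of order $t$ with a sum of two-letter operators, and show that this changes all the entropies by a sublinear amount.

Section~\ref{sec:setup} defines the model. Section~\ref{sec:functionals} states the marginal inequality and introduces the rate functionals. Sections~\ref{sec:assisted} and~\ref{sec:unassisted} treat assisted and unassisted simulation, and Section~\ref{sec:discussion} lists what remains open. The appendices prove the marginal inequality and collect the standard tools.

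\medskip
\noindent\textbf{Notation.} All systems and alphabets are finite, and logarithms are binary. We write $S$, $I$ and $D$ for entropy, mutual information and relative entropy, and $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. Superscripts denote marginals. For a one-letter operator $O$ we put $J(O)=\sum_{i=1}^nO^{(i)}$, where $O^{(i)}$ acts on letter $i$. Inequalities between real vectors are coordinatewise.

\section{Setup}\label{sec:setup}

Fix $\cN:A\to BK$ and $\rho^{AR}$, with a purification $\ket\rho^{ARR'}$. We abbreviate
\[
 X=BKR,\qquad Y=RR',\qquad H=BKRR'.
\]
The target state is $\sigma^X=(\cN\ox\id)(\rho^{AR})$. Note that $X$ and $Y$ overlap in $R$.

In a code of block length $n$, Alice and Bob share a random variable $W$ and a state $\Phi^{A_0B_0}$, independent of each other and of the source. Given $W=w$, Alice applies a channel $A^nA_0\to MK^n$ and sends $M$, and Bob applies a channel $MB_0\to B^n$. Dilate Bob's channel to an isometry $MB_0\to B^nE'$, with $|E'|\le|M||B_0||B|^n$. Let $\xi_w$ be the resulting state of $H^nE'$, and let $\xi=\sum_wp_w\,\xi_w\ox\proj w$. The fidelity of the code is $F(\xi^{X^n},\sigma^{\ox n})$.

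A triple $(Q,E,C)\ge0$ is \emph{achievable} if there are codes with fidelity tending to $1$ for which the upper limits of $\frac1n\log|M|$, $\frac1n\log|B_0|$ and $\frac1n\log|W|$ are at most $Q$, $E$ and $C$. The unassisted rate $Q^*$ is the infimum of the achievable $Q$ when $A_0$, $B_0$ and $W$ are trivial. Our protocols use a maximally entangled $\Phi$, and our converses allow any $\Phi$. The model of \cite{KL} also lets a code return entanglement, whereas we count only what is consumed.

Every code satisfies, for each $w$ and some state $\beta_w$ of $B^nE'$,
\begin{equation}\label{eq:code}
 \xi_w^{Y^n}=(\rho^Y)^{\ox n},\qquad
 \xi_w^{B^nE'Y^n}\le|M|^2\,\beta_w\ox(\rho^Y)^{\ox n},\qquad
 \rank\xi_w^{B^nE'}\le|M||B_0|.
\end{equation}
The first and third relations are immediate. For the second, the state $\nu$ after encoding obeys $\nu^{MB_0Y^n}\le|M|\,\1^M\ox\nu^{B_0Y^n}$, as does every positive operator. Now use $\nu^{B_0Y^n}=\Phi^{B_0}\ox(\rho^Y)^{\ox n}$ and apply Bob's isometry.

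\section{Marginal Inequality and Rate Functionals}\label{sec:functionals}

An \emph{$m$-letter ensemble} is a state $\theta=\sum_wp_w\,\theta_w^{H^mE'}\ox\proj w^W$, with arbitrary finite $E'$ and $W$. Its average one-letter marginal is $\bar\theta=\frac1m\sum_i\theta^{H_i}$.

For the next lemma, fix a system $L$ and take $E'=L^m$. Let $D_1,D_2,\dots$ be finitely many subsystems of $HL$, each made of some of the factors $B,K,R,R',L$. They may overlap. For real numbers $c_j$ of either sign, define
\[
 f(\theta)=\sum_jc_j\,S(D_j^m|W)_\theta,\qquad
 \hat f(\omega)=\inf\{f(\theta):\theta^{H^m}=\omega\},\qquad
 \hat f^\infty(\tau)=\inf_m\frac1m\hat f(\tau^{\ox m}).
\]

\begin{lemma}\label{lem:marginal}
The function $\hat f^\infty$ has the following properties.
\begin{enumerate}
\item It is continuous on the states of $H$.
\item Every $m$-letter ensemble with $E'=L^m$ satisfies $f(\theta)\ge m\,\hat f^\infty(\bar\theta)$.
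\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:marginal}. We next recall the functionals of \cite{KL} and define ours.

\begin{definition}[\cite{KL}]\label{def:au}
Call a channel $\Lambda:A\to BK$ $\gamma$-feasible if $F((\Lambda\ox\id)(\rho^{AR}),\sigma)\ge1-\gamma$. Then $a(\rho,\gamma)$ is the infimum of $\frac12I(B:Y)$ in the state $(\Lambda\ox\id)(\proj\rho)$, over $\gamma$-feasible $\Lambda$. The quantity $u(\rho,\gamma)$ is the infimum of $S(BE')$ over the states obtained from $\ket\rho$ by a dilation $A\to BKG$ of a $\gamma$-feasible $\Lambda$, followed by any channel $G\to E'$. For $\rho^{\ox n}$ the target is $\sigma^{\ox n}$.
\end{definition}

\begin{definition}\label{def:r}
For an $m$-letter ensemble $\theta$, let $r(\theta)=(r_1,r_2,r_3)$, where
\begin{align*}
 r_1&=mS(Y)_\rho-S(Y^m|B^mE'W)_\theta,\\
 r_2&=S(B^mE'|W)_\theta+mS(Y)_\rho-S(Y^m|W)_\theta,\\
 r_3&=S(B^mE'|W)_\theta+mS(X)_\sigma-S(X^m|W)_\theta.
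\end{align*}
Call $\theta$ \emph{exact} if $\theta^{X^m}=\sigma^{\ox m}$ and $\theta^{Y^m}=(\rho^Y)^{\ox m}$. Let $\cR$ be the closure of the set of $x\in\mathbb R^3$ such that $x\ge r(\theta)/m$ for some $m$ and some exact $m$-letter $\theta$. For $\mu\in\mathbb R^3$ with $\mu\ge0$, put
\[
 s(\mu)=\inf\frac1m\,\mu\cdot r(\theta),\qquad v=\inf\frac1m\max\{r_2,r_3\},
\]
where both infima are over all $m$ and all exact $m$-letter ensembles.
\end{definition}

For an exact ensemble,
\[
 r_1=I(B^mE'W:Y^m),\qquad r_2=S(B^mE'|W)+I(W:Y^m),\qquad r_3=S(B^mE'|W)+I(W:X^m).
\]
By Lemma~\ref{lem:uhlmann}, the exact ensembles are the outputs of the instruments in (\ref{eq:main}). Hence $v$ is the right-hand side of (\ref{eq:main}).

Tensor products of exact ensembles are exact, and $r$ is additive on them. So $\cR$ is convex, as well as closed and upward closed. Also $r_1\le2r_2$ for exact ensembles, because $I(B^mE':Y^m|W)\le2S(B^mE'|W)$. These two observations give
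\begin{align}
 x\in\cR&\iff\mu\cdot x\ge s(\mu)\ \text{ for all }\mu\ge0,\label{eq:support}\\
 (2Q,Q,Q)\in\cR&\iff Q\ge v.\label{eq:diagonal}
\end{align}
All our converses use the next statement. It passes from ensembles that are only approximately correct, and only on an average letter, to exact ones.

\begin{proposition}\label{prop:remove}
Let $\theta_i$ be $n_i$-letter ensembles with $|E'|\le d^{n_i}$ for a fixed integer $d$. Suppose that $\bar\theta_i^X\to\sigma$ and $\bar\theta_i^Y\to\rho^Y$. Then, for every $\mu\ge0$,
\[
 \liminf_{i\to\infty}\frac1{n_i}\,\mu\cdot r(\theta_i)\ge s(\mu).
\]
Furthermore, $s(\mu)$ is unchanged if its infimum is restricted to exact ensembles for which $\theta^{H^m}$ is a tensor power $\tau^{\ox m}$.
\end{proposition}

\begin{proof}
Let $s'(\mu)\ge s(\mu)$ be the restricted infimum. Embed $E'$ in $L^{n_i}$, where $|L|=d$. On $n$-letter ensembles with $E'=L^n$ we have $\mu\cdot r=f+nc_\mu$. Here $c_\mu$ is a constant, and $f$ is as in Lemma~\ref{lem:marginal}, with subsystems $BL$, $BLY$, $Y$ and $X$.

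Pass to a subsequence that attains the lower limit and on which $\bar\theta_i\to\tau$. By Lemma~\ref{lem:marginal}, the lower limit is at least $\hat f^\infty(\tau)+c_\mu$. Since $\tau^X=\sigma$ and $\tau^Y=\rho^Y$, every ensemble in the definition of $\hat f^\infty(\tau)$ is exact. Thus $\hat f^\infty(\tau)+c_\mu\ge s'(\mu)$, which proves the first claim. Applying this bound to the constant sequence formed by any exact ensemble gives $s(\mu)\ge s'(\mu)$.
\end{proof}

In particular,
\begin{equation}\label{eq:sa}
 s(1,0,0)=2a(\rho,0).
\end{equation}
Indeed, the output of a $0$-feasible channel is an exact one-letter ensemble with trivial $E'$ and $W$. Conversely, an exact ensemble with $\theta^{H^m}=\tau^{\ox m}$ has $r_1\ge mI(B:Y)_\tau$, and $\tau$ is the output of a $0$-feasible channel by Lemma~\ref{lem:uhlmann}.

\section{Assisted Simulation}\label{sec:assisted}

We first determine the rate region, and then turn to strong converses.

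\begin{theorem}\label{thm:region}
A triple $(Q,E,C)\ge0$ is achievable if and only if $(2Q,\;Q+E,\;Q+E+C)\in\cR$.
\end{theorem}

\begin{proof}
\emph{Direct part.} Let $\theta$ be exact, with all $p_w>0$. We treat its $m$ letters as one and code over $k$ such blocks. Alice handles the fewer than $m$ leftover letters by applying $\cN$ and sending $B$. So assume $m=1$. Purify each $\theta_w$ by a system $E''$.

Put $C_0=\max\{0,r_3-r_2\}$, fix a small $\delta>0$, and let
\[
 N_1=\lceil2^{k(I(W:Y)+\delta)}\rceil,\qquad N_2=\lceil2^{kC_0}\rceil.
\]
Then $N_1N_2\ge2^{k(I(W:X)+\delta)}$. Draw independent words $w(i,j)$ from $p^{\ox k}$, for $i\le N_1$ and $j\le N_2$. Let $\theta_{ij}$ be the corresponding product of purified states. By Lemma~\ref{lem:cover} and Hoeffding's inequality, three quantities have exponentially small expectation. The first two are
\begin{equation}\label{eq:cover}
 \frac1{N_2}\sum_j\Big\|\frac1{N_1}\sum_i\theta_{ij}^{Y^k}-(\rho^Y)^{\ox k}\Big\|_1
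 \qquad\text{and}\qquad
 \Big\|\frac1{N_1N_2}\sum_{i,j}\theta_{ij}^{X^k}-\sigma^{\ox k}\Big\|_1 .
\end{equation}
The third is the fraction of words in which the frequency of some $w$ differs from $p_w$ by more than $\delta$. Fix words for which all three are exponentially small.

The shared randomness is a uniform $j$. By Lemma~\ref{lem:uhlmann} and the first quantity in (\ref{eq:cover}), Alice has a channel on $A^k$ that produces
\[
 \frac1{N_1}\sum_i\proj i\ox\theta_{ij}
\]
with exponentially small error on average over $j$. At this point she holds every system except $Y^k$. She sends $i$ by superdense coding, so that both parties know the word $w(i,j)$. For each $w$ they apply state splitting (Lemma~\ref{lem:split}) to the positions carrying $w$, which moves $BE'$ to Bob. On atypical words they output a fixed state. By the second quantity in (\ref{eq:cover}), the fidelity tends to $1$. Up to $O(\delta)$, the rates are
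\[
 \tfrac12I(W:Y)+\tfrac12I(BE':Y|W)=\tfrac12r_1\ \text{ qubits},\qquad r_2-\tfrac12r_1\ \text{ ebits},\qquad C_0\ \text{ random bits}.
\]

Now suppose that $(Q,E,C)\ge0$ and $(2Q,Q+E,Q+E+C)\ge r(\theta)$. The parties use the surplus $Q-\frac12r_1$ of qubits to distribute ebits. This leaves a surplus $Q+E-r_2\ge0$ of ebits, which they measure. They then have shared randomness at rate $Q+E+C-r_2\ge C_0$. So the triple is achievable. For a general point of $\cR$, increase $Q$ by an arbitrarily small amount and use that the achievable set is closed.

\emph{Converse.} Take codes that achieve $(Q,E,C)$. Their ensembles $\xi$ satisfy the hypotheses of Proposition~\ref{prop:remove}. By (\ref{eq:code}) and operator monotonicity of the logarithm,
\[
 r_1(\xi)=I(B^nE':Y^n|W)\le2\log|M|,\qquad r_2(\xi)=S(B^nE'|W)\le\log(|M||B_0|).
\]
Lemma~\ref{lem:afw} gives $S(X^n|W)\ge S(X^n)-\log|W|\ge nS(X)_\sigma-\log|W|-o(n)$. Hence
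\[
 r_3(\xi)\le\log(|M||B_0||W|)+o(n).
\]
Proposition~\ref{prop:remove} and (\ref{eq:support}) complete the proof.
\end{proof}

\begin{theorem}\label{thm:strong}
In each of the following cases there is $c>0$ such that, for all large $n$, every code of the stated kind has fidelity at most $2^{-cn}$. The shared randomness is unrestricted in both.
\begin{enumerate}
\item $Q<a(\rho,0)$ and $\log|M|\le nQ$, with an arbitrary shared state.
\item $Q,E\ge0$ are such that $(Q,E,C)$ is achievable for no $C$, and $\log|M|\le nQ$, $\log|B_0|\le nE$.
\end{enumerate}
\end{theorem}

As in \cite{PG}, we post-select the output so that its average marginal becomes correct. We do so with a polynomial of low degree, in the spirit of quantum blowing-up arguments \cite{BT}.

\begin{proof}
Suppose that no such $c$ exists. Then there are codes of the stated kind with fidelity $2^{-o(n)}$ along a sequence $n\to\infty$.

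\emph{The filter.} Let $O_1,\dots,O_\ell$ be Hermitian operators on $X$, of norm at most $1$, whose real span is $\{O=O^\dagger:\Tr\sigma O=0\}$. Fix $0<z<\frac12$ and define
\[
 Z=\frac1\ell\sum_{j=1}^\ell\Big(\frac{J(O_j)}n\Big)^2,\qquad k=\Big\lfloor\frac{zn}{16}\Big\rfloor,\qquad T=(\1-Z)^k.
\]
Then $0\le Z\le\1$. The operator $Z^k$ is an average of products of $2k$ factors $J(O_j)/n$. Applying Lemma~\ref{lem:degree} to each factor, with $e_0$ a purification $\ket\sigma$, gives
\[
 \big\|Z^k\ket\sigma^{\ox n}\big\|\le(8k/n)^k\le(z/2)^k .
\]
Let $\Pi$ be the spectral projector of $Z$ on $[0,z]$. Markov's inequality gives $\Tr\sigma^{\ox n}(\1-\Pi)\le4^{-k}$. Measuring $\Pi$ shows that the fidelity is at most $\sqrt{\Tr\xi\Pi}+2^{-k}$. Hence $\Tr\xi_w\Pi\ge2^{-o(n)}$ for some $w$.

Define the normalized state $\psi=\kappa\,T\xi_wT$. Then
\[
 1\le\kappa\le(1-z)^{-2k}2^{o(n)}.
\]
In $\psi$ the event $Z>2z$ has probability at most $\kappa(1-2z)^{2k}$, which tends to $0$. So $\Tr\psi Z\le3z$ for large $n$, and
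\begin{equation}\label{eq:Xclose}
 (\Tr\bar\psi^XO_j)^2\le3\ell z\qquad\text{for all }j.
\end{equation}

\emph{Entropies after filtering.} Let $\cP$ be the set of tensor products of Weyl unitaries on the systems $B_i,K_i,R_i$ that differ from the identity on at most $2k$ letters. Then $|\cP|\le\binom n{2k}|X|^{4k}$. We can expand $T=\sum_{P\in\cP}t_PP$, where $\sum|t_P|^2=\Tr T^2/|X|^n\le1$. The Cauchy--Schwarz inequality gives
\[
 \psi\le\kappa\sum_{P\in\cP}P\xi_wP^\dagger .
\]
Let $\rho_z=(\rho^Y+z\1)/(1+z|Y|)$. The factor $P_R$ of $P$ on $R^n$ satisfies
\[
 P_R(\rho^Y)^{\ox n}P_R^\dagger\le z^{-2k}(1+z|Y|)^n\rho_z^{\ox n}.
\]
For large $n$ we have $\kappa|\cP|z^{-2k}(1+z|Y|)^n\le2^{n\delta}$, where $\delta=\delta(z)\to0$ as $z\to0$. Each $P$ is a product over $B^n$, $K^n$ and $R^n$. So (\ref{eq:code}) yields, for some state $\beta'$,
\begin{equation}\label{eq:filtered}
 \psi^{Y^n}\le2^{n\delta}\rho_z^{\ox n},\qquad
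 \psi^{B^nE'Y^n}\le2^{n\delta}|M|^2\beta'\ox\rho_z^{\ox n},\qquad
 \rank\psi^{B^nE'}\le2^{n\delta}|M||B_0|.
\end{equation}
The first two relations bound the corresponding relative entropies, and give
\begin{align*}
 -S(Y^n)_\psi&\le n\delta-nS(\bar\psi^Y)-nD(\bar\psi^Y\|\rho_z),\\
 -S(Y^n|B^nE')_\psi&\le n\delta+2\log|M|-nS(\bar\psi^Y).
\end{align*}
Subadditivity and concavity give $S(Y^n)_\psi\le nS(\bar\psi^Y)$, so $D(\bar\psi^Y\|\rho_z)\le\delta$.

Now let $z\to0$, choosing for each $z$ a sufficiently large $n$ in our sequence. By (\ref{eq:Xclose}) and Pinsker's inequality, $\bar\psi^X\to\sigma$ and $\bar\psi^Y\to\rho^Y$. Regard $\psi$ as an ensemble with trivial $W$. The bounds above show that
\begin{equation}\label{eq:rpsi}
 r_1(\psi)\le2\log|M|+o(n),\qquad
 r_2(\psi)\le\log(|M||B_0|)+o(n),\qquad
 r_3(\psi)\le\log(|M||B_0|)+n\log|X|+o(n).
\end{equation}

\emph{Conclusion.} In case 1, trace out $E'$. By strong subadditivity this does not increase $r_1$. Proposition~\ref{prop:remove} with $d=1$, together with (\ref{eq:sa}), gives $Q\ge a(\rho,0)$. In case 2, $|E'|$ is at most exponential in $n$. Proposition~\ref{prop:remove}, (\ref{eq:support}) and Theorem~\ref{thm:region} then show that $(Q,E,\log|X|)$ is achievable. Each conclusion contradicts the hypothesis.
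\end{proof}

Whenever shared randomness does not help, Theorem~\ref{thm:strong} also covers the unassisted rate. One such case is simulation with coherent feedback, for the following class of sources.

\begin{proposition}\label{prop:feedback}
Let $\cN$ be an isometry $V:A\to BK$, and let $\rho^{AR}$ have no redundant part, in the sense of Lemma~\ref{lem:KI}. Then achievability of $(Q,E,C)$ does not depend on $C$. Consequently the fidelity decays exponentially outside the qubit--ebit region, and in particular for unassisted codes at any rate below $Q^*$.
\end{proposition}

\begin{proof}
We may take $A$ to be the support of $\rho^A$. Let $\Pi_c$ project onto the Koashi--Imoto blocks, and let $\ket{\varphi_c}$ be the normalization of $V\Pi_c\ket\rho$. For $c\ne c'$,
\[
 \Tr_{BK}|\varphi_c\rangle\langle\varphi_{c'}|=0,\qquad \Tr_{R'}|\varphi_c\rangle\langle\varphi_{c'}|=0,
\]
where the second identity holds because $\Pi_c\rho^{AR}\Pi_{c'}=0$. So the $\varphi_c$ have orthogonal supports on $BK$ and on $R'$, hence on $X$ and on $Y$.

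Consider an exact ensemble with $\theta^{H^m}=\tau^{\ox m}$. The state $\tau$ is the output of a $0$-feasible channel, whose range must lie in $VA$. This channel is therefore $V\Lambda_0(\cdot)V^\dagger$, where $\Lambda_0$ fixes $\rho^{AR}$. By Lemma~\ref{lem:KI}, $\tau$ is supported on the span of the $\ket{\varphi_c}$. Each $\theta_w^{H^m}$ is then supported on the span of their products $\ket{\varphi_{c^m}}$. Let $p(c^m|w)$ be its diagonal entries in this basis. By the identities above, both $I(W:X^m)$ and $I(W:Y^m)$ equal the mutual information of the distribution $p_w\,p(c^m|w)$.

Thus $r_2=r_3$ for these ensembles, and Proposition~\ref{prop:remove} gives $s(\mu)=s(\mu_1,\mu_2+\mu_3,0)$. By (\ref{eq:support}) and Theorem~\ref{thm:region}, if $(Q,E,C)$ is achievable then so is $(Q,E,0)$. Now apply Theorem~\ref{thm:strong}. For the last assertion, note that resources of rate zero can be distributed with $o(n)$ qubits, so $(Q,0,0)$ is not achievable when $Q<Q^*$.
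\end{proof}

\section{Unassisted Simulation}\label{sec:unassisted}

We can now close the gap in (\ref{eq:KL}).

\begin{theorem}\label{thm:unassisted}
For every finite-dimensional $\rho^{AR}$ and $\cN:A\to BK$, the following hold.
\begin{enumerate}
\item $Q^*=v$. For every $Q>v$ there is $c>0$ such that, for all large $n$, some unassisted code has $\log|M|\le nQ$ and fidelity at least $1-2^{-cn}$.
\item If $\gamma_n>0$, $\gamma_n\to0$ and $\frac1n\log\frac1{\gamma_n}\to0$, then
\[
 Q^*=\lim_{n\to\infty}\frac1nu(\rho^{\ox n},\gamma_n)
 =\lim_{\gamma\downarrow0}\,\inf_{n\ge1}\frac1nu(\rho^{\ox n},\gamma)
 =\lim_{\gamma\downarrow0}\,\limsup_{n\to\infty}\frac1nu(\rho^{\ox n},\gamma).
\]
\end{enumerate}
In particular, both bounds in (\ref{eq:KL}) equal $Q^*$, whether the inner limit on the left is read as an upper or a lower limit.
\end{theorem}

\begin{proof}
\emph{Direct part.} Choose an exact ensemble with $\max\{r_2,r_3\}<mQ$, and modify the protocol of Theorem~\ref{thm:region} as follows. Alice draws $j$ herself and sends $i$ and $j$ as basis states. She sends $BE'$ by Schumacher compression instead of state splitting. The cost per block is
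\[
 I(W:Y^m)+C_0+S(B^mE'|W)+O(\delta)=\max\{r_2,r_3\}+O(\delta).
\]
Every error in this protocol is exponentially small. This gives the codes in part 1.

An unassisted code with fidelity at least $1-\gamma$ defines a $\gamma$-feasible channel. Its environment consists of Alice's environment and Bob's $E'$. Discarding Alice's shows that $u(\rho^{\ox n},\gamma)\le S(B^nE')\le\log|M|$. Since $2^{-cn}$ is eventually smaller than $\gamma_n$, and than any fixed $\gamma>0$,
\begin{equation}\label{eq:uupper}
 \limsup_n\frac1nu(\rho^{\ox n},\gamma_n)\le v,\qquad \limsup_n\frac1nu(\rho^{\ox n},\gamma)\le v.
\end{equation}

\emph{Converse.} Theorem~\ref{thm:region} and (\ref{eq:diagonal}) give $Q^*\ge v$. By (\ref{eq:uupper}), it remains to prove
\begin{equation}\label{eq:ulower}
 \liminf_i\frac1{n_i}u(\rho^{\ox n_i},\epsilon_i)\ge v
\end{equation}
for arbitrary $n_i\ge1$ and $\epsilon_i\to0$. The terms lie in $[0,\log|B|]$, so we may pass to a subsequence on which they converge to the lower limit $x$.

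We first bound $|E'|$, following \cite{THLD,KL}. A minimal dilation on $n$ letters has $|G|\le(|A||B||K|)^n$. By concavity of the entropy, the channel $G\to E'$ can be taken extremal. It then has at most $|G|$ Kraus operators \cite{Choi}, so its outputs lie in a space of dimension at most $|G|^2$. Thus we may assume $|E'|\le d^n$ with $d=(|A||B||K|)^2$.

Let $\theta_i$ be an optimal state on $H^{n_i}E'$, regarded as an ensemble with trivial $W$. Its marginal on $Y^{n_i}$ is $(\rho^Y)^{\ox n_i}$. Its marginal on $X^{n_i}$ is within trace distance $\sqrt{2\epsilon_i}$ of $\sigma^{\ox n_i}$. Hence $r_2=u(\rho^{\ox n_i},\epsilon_i)$ and $r_1\le2r_2$, while $(r_3-r_2)/n_i\to0$ by Lemma~\ref{lem:afw}. Proposition~\ref{prop:remove} and (\ref{eq:support}) give $(2x,x,x)\in\cR$. By (\ref{eq:diagonal}), $x\ge v$.
\end{proof}

One cannot put $\gamma_n=0$ in Theorem~\ref{thm:unassisted}. A noisy reference can force an exact simulation to treat every input correctly, yet be too noisy to detect a small codebook. A related effect for classical communication was found in \cite{HG}. The fidelity estimate below is of the kind used for positive semidefinite rank in \cite{LWW}.

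\begin{proposition}\label{prop:plane}
Let $q$ be a prime power and $N=q^2+q+1$. There are a source and a channel, with $|A|=|B|=N$ and trivial $K$, such that
\[
 Q^*\le\log N-\tfrac13\log(q+1),\qquad\text{while}\qquad \tfrac1nu(\rho^{\ox n},0)\ge\log N-1\quad\text{for all }n.
\]
\end{proposition}

\begin{proof}
Take the projective plane of order $q$. It has $N$ points and $N$ lines, each incident with $q+1$ of the other kind, and two distinct points lie on exactly one common line. Let
\[
 \rho^{AR}=\frac1N\sum_x\proj x^A\ox\tfrac12\big(\proj x+\proj{\perp}\big)^R,
\]
where $x$ runs over the points and $\perp$ is an erasure symbol. The channel measures $x$ and outputs $\sigma_x$, the uniform mixture of the basis states $\ket y$ of the lines through $x$. We can write $\ket\rho=N^{-1/2}\sum_x\ket x^A\ket{\hat x}^Y$ with orthonormal $\ket{\hat x}$.

Define a one-letter ensemble as follows. With probability $\frac23$, $W$ is a uniform point $x$, system $Y$ is in the state $\ket{\hat x}$, and $BE'$ holds a purification of $\sigma_x$. With probability $\frac13$, $W$ is a uniform line $y$, system $BE'$ is in the state $\ket y\ket0$, and $Y$ holds the uniform mixture of the $\ket{\hat x}$ with $x\in y$. In both branches the average on $BY$ is uniform over incident pairs, so the ensemble is exact. Also $S(BE'|W)=0$. Writing $\lambda=\log(q+1)$, we have
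\begin{align*}
 I(W:Y)&=\log N-\tfrac13\lambda,\\
 I(W:BR)&=\big(\log N+1+\tfrac12\lambda\big)-\tfrac23(1+\lambda)-\tfrac13\big(1+\tfrac12\lambda\big)=\log N-\tfrac13\lambda .
\end{align*}
Theorem~\ref{thm:unassisted} gives the bound on $Q^*$.

Now take any state in the definition of $u(\rho^{\ox n},0)$. Let $\alpha_{x^n}$ be the state of $B^nE'$ on input $\ket{x^n}$, and let $\alpha$ be the average of these states. Projecting $R^n$ onto $\ket{x^n}$ in the feasibility condition shows that $\alpha_{x^n}^{B^n}=\bigotimes_i\sigma_{x_i}$. Therefore
\[
 \Tr\alpha_{x^n}\alpha_{x'^n}\le F(\alpha_{x^n},\alpha_{x'^n})^2\le\prod_iF(\sigma_{x_i},\sigma_{x_i'})^2 .
\]
For $x\ne x'$ we have $F(\sigma_x,\sigma_{x'})=1/(q+1)$. Averaging gives
\[
 \Tr\alpha^2\le\Big[\frac1N\Big(1+\frac{N-1}{(q+1)^2}\Big)\Big]^n\le\Big(\frac2N\Big)^n .
\]
The claim follows from $S(\alpha)\ge-\log\Tr\alpha^2$.
\end{proof}

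\section{Discussion}\label{sec:discussion}

The two mutual informations in (\ref{eq:main}) have different roles. A codebook of rate $I(W:RR')$ lets Alice steer the source into a codeword. A codebook of rate $I(W:BKR)$ makes the output look like independent copies of $\sigma$. For a pure source the second condition implies the first. For a mixed source both must be imposed, but the joint state on $BKRR'$ need not look independent. Proposition~\ref{prop:plane} exploits this freedom.

Two questions remain open. The first is the strong converse for general $\cN$ when both entanglement and shared randomness are limited. The filter in Theorem~\ref{thm:strong} gives no lower bound on $S(X^n)$, which is why the bound on $r_3$ in (\ref{eq:rpsi}) is weak. The second concerns evaluation: the formulas for $v$ and $\cR$ are regularized, and we have no bound on their speed of convergence.

\appendix

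\section{Proof of Lemma~\ref{lem:marginal}}\label{app:marginal}

\subsection{Continuity}

We adapt Winter's continuity proof for the entanglement cost \cite{Winter}, which uses the telescoping argument of \cite{LS}. Let $\frac12\|\tau-\tau'\|_1=\epsilon$. The operator $\Omega=\tau'+(\tau-\tau')_+$ dominates both states and has trace $1+\epsilon$. Put $V=\sqrt\tau\,\Omega^{-1/2}\sqrt{\tau'}$, with the inverse taken on the support. Then $VV^\dagger\le\tau$ and $V^\dagger V\le\tau'$. Since $\Omega^{-1/2}\sqrt{\tau'}$ is a contraction, the Powers--St{\o}rmer inequality gives
\[
 \|V-\sqrt{\tau'}\|_2\le\|\sqrt\tau-\sqrt\Omega\|_2\le\|\Omega-\tau\|_1^{1/2}=\sqrt\epsilon .
\]
Identify matrices with vectors in $HH'$, where $H'$ is a copy of $H$. Let $\Psi$ be the purification of $\tau'$ given by $\sqrt{\tau'}$, and set
\[
 \Theta=\proj V+\frac{(\tau-VV^\dagger)\ox(\tau'-V^\dagger V)^{\mathsf T}}{1-\|V\|_2^2},
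\]
omitting the last term if $\|V\|_2=1$. Then $\Theta^H=\tau$, $\Theta^{H'}=\Psi^{H'}$ and $\|\Theta-\Psi\|_1\le4\sqrt\epsilon$.

Any ensemble with marginal $\tau'^{\ox n}$ arises from $\Psi^{\ox n}$ by a channel $H'^n\to L^nW$ with classical output $W$. Apply this channel to $\Theta^{\ox i}\ox\Psi^{\ox(n-i)}$ and call the result $\theta_i$. The states $\theta_{i-1}$ and $\theta_i$ are within trace distance $2\sqrt\epsilon$, and they coincide after tracing out $H_i$. So the change in $S(D_j^n|W)$ equals the change in the entropy of the part of $D_j^n$ inside $H_i$, conditioned on the rest of $D_j^nW$.

By Lemma~\ref{lem:afw}, $|f(\theta_i)-f(\theta_{i-1})|\le g(\epsilon)$, where $g$ does not depend on $n$ and tends to $0$ with $\epsilon$. Since $\theta_n$ has marginal $\tau^{\ox n}$, we obtain $\hat f^\infty(\tau)\le\hat f^\infty(\tau')+g(\epsilon)$. Exchanging $\tau$ and $\tau'$ proves part 1.

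\subsection{The inequality}

Let $\omega=\theta^{H^m}$ and $\tau=\bar\theta$. We may assume $\tau>0$. Otherwise, add a maximally mixed member of small weight to the ensemble and use part 1.

Fix $\eta>0$ and an $l$-letter ensemble $\phi$ with marginal $\tau^{\ox l}$ and $f(\phi)\le l(\hat f^\infty(\tau)+\eta)$. Fix a small rational $t>0$. Let $n\to\infty$ through values for which $k=tn/m$ and $k'=(1-t)n/l$ are integers.

Draw $k$ members of $\theta$ and $k'$ members of $\phi$ independently, take their tensor product, and permute the $n$ letters $HL$ uniformly at random. This defines an ensemble $\{p_\chi,\chi\}$. Its marginal $\zeta$ on $H^n$ is the symmetrization of $\omega^{\ox k}\ox\tau^{\ox(1-t)n}$, and its value of $f$ is
\[
 f_0=kf(\theta)+k'f(\phi).
\]
The constants in Steps 1, 2 and 4 depend only on $\omega$, $f$ and the dimensions of $H$ and $L$. In particular, they do not depend on $t$, $n$, $\eta$ or $\phi$.

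\medskip
\noindent\emph{Step 1: expansion of $\zeta$.} We use a Hoeffding decomposition. Let $\cH$ be the space of operators on $H$, with inner product $\langle U,U'\rangle=\Tr U^\dagger\tau^{-1}U'$. Write $\|\cdot\|_\tau$ for the norm of $\cH^{\ox n}$. The vector $e_0=\tau$ has norm $1$, and $\langle e_0,U\rangle=\Tr U$. Extend it to an orthonormal basis $\{e_a\}$; the $e_a$ with $a\ne0$ are traceless. The degree of $e_{a_1}\ox\dots\ox e_{a_n}$ is its number of nonzero indices. Let $\zeta_j$ be the component of $\zeta$ of degree $j$. It is Hermitian, since the projection $U\mapsto\tau\Tr U$ preserves Hermiticity.

Associate a polynomial to each operator by the linear map $e_{a_1}\ox\dots\ox e_{a_n}\mapsto z_{a_1}\cdots z_{a_n}$, with commuting variables and $z_0=1$. This map is invariant under permutations and multiplicative on tensor products. The polynomial of $\omega$ has constant term $1$. It has no linear terms, because the coefficient of $z_a$ is $\sum_i\langle e_a,\omega^{H_i}\rangle=m\langle e_a,\tau\rangle=0$. Write it as $1+\pi$, and let $\lambda$ be the sum of the absolute values of the coefficients of $\pi$.

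The polynomial of $\zeta$ is $(1+\pi)^k$. Let $\Sigma_j$ be the sum of the absolute values of its coefficients of degree $j$. For $0<x\le1$,
\[
 \Sigma_jx^j\le(1+\lambda x^2)^k\le e^{\lambda kx^2}.
\]
For $1\le j\le mk=tn$, the choice $x^2=j/(tn)$ gives $\Sigma_j\le e^{\lambda j/m}(tn/j)^{j/2}$. For larger $j$ we have $\Sigma_j=0$.

At least $\binom nj\ge(n/j)^j$ basis vectors map to any given monomial of degree $j$. They all have the same coefficient in $\zeta$, by permutation invariance. Hence $\|\zeta_j\|_\tau\le(j/n)^{j/2}\Sigma_j$. With $b=e^{2\lambda/m}$, we conclude that
\begin{equation}\label{eq:levels}
 \zeta_0=\tau^{\ox n},\qquad\zeta_1=0,\qquad\|\zeta_j\|_\tau\le(bt)^{j/2}\quad\text{for all }j.
\end{equation}
From now on we assume $bt\le\frac14$.

\medskip
\noindent\emph{Step 2: cancellation of degree two.} Define
\[
 P=\tfrac12\zeta_2(\tau^{-1})^{\ox n},\qquad\Gamma=\1-P,
\]
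so that $P\tau^{\ox n}=\tau^{\ox n}P^\dagger=\frac12\zeta_2$. For $a,a'\ne0$, let $y_{aa'}=y_{a'a}$ be the coefficient of $e_a\ox e_{a'}\ox e_0^{\ox(n-2)}$ in $\zeta$. By (\ref{eq:levels}), $\binom n2\sum|y_{aa'}|^2\le(bt)^2$, so $|y_{aa'}|\le2bt/n$. With $g_a=e_a\tau^{-1}$,
\begin{equation}\label{eq:P}
 P=\frac14\sum_{a,a'\ne0}y_{aa'}\big[J(g_a)J(g_{a'})-J(g_ag_{a'})\big].
\end{equation}

Since $\Tr g_a\tau=0$, both left multiplication by $g_a$ and right multiplication by $g_a^\dagger$ are operators on $\cH$ to which Lemma~\ref{lem:degree} applies. Multiplication on either side by $J(g_ag_{a'})$ or its adjoint has norm $O(n)$. So if $U$ has degree at most $j$, then $PU$ and $UP^\dagger$ have degree at most $j+2$, and
\[
 \|PU\|_\tau+\|UP^\dagger\|_\tau\le O(t)\,(j+1)\,\|U\|_\tau .
\]
Put $\Delta=\zeta-\tau^{\ox n}$. Then
\[
 \Gamma\zeta\Gamma^\dagger-\tau^{\ox n}=(\Delta-\zeta_2)-P\Delta-\Delta P^\dagger+P\zeta P^\dagger .
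\]
Sum over degrees using (\ref{eq:levels}). The first term on the right has norm $O(t^{3/2})$, and the other three have norm $O(t^2)$. Since $|\Tr U|\le\|U\|_\tau$, the trace $\nu=\Tr\Gamma\zeta\Gamma^\dagger$ is $1+O(t^{3/2})$. For small $t$ we therefore have $\nu\ge\frac12$, and the state $\zeta'=\Gamma\zeta\Gamma^\dagger/\nu$ satisfies
\begin{equation}\label{eq:corrected}
 \|\zeta'-\tau^{\ox n}\|_\tau=O(t^{3/2}).
\end{equation}

\medskip
\noindent\emph{Step 3: the effect of $\Gamma$ on entropies.} In this step $t$ and $\phi$ are fixed and $n\to\infty$. The state $\zeta'$ is the marginal of the ensemble with members and weights
\[
 \chi'=\frac{\Gamma\chi\Gamma^\dagger}{\Tr\Gamma\chi\Gamma^\dagger},\qquad p'_\chi=\frac{p_\chi\Tr\Gamma\chi\Gamma^\dagger}\nu,
\]
where members of zero weight are omitted. Fix $j$, and consider the cut between $D_j^n$ and everything else. By (\ref{eq:P}), $\Gamma$ is a sum of $O(n^2)$ operators of norm $O(1)$, each a product across this cut. In particular, $p'_\chi\le O(n^4)p_\chi$.

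Call $\chi$ good if $f(\chi)\le f_0+n^{2/3}$ and $\Tr\Gamma\chi\Gamma^\dagger\ge1/n$. Under $p$, the value $f(\chi)$ is a sum of at most $n$ bounded independent variables, and its mean is $f_0$. By Hoeffding's inequality, the members that are not good have total weight at most $O(n^4)e^{-cn^{1/3}}+2/n=o(1)$ under $p'$, for some $c>0$.

Let $\chi$ be good, and write $S_0=S(D_j^n)_\chi$. Up to a permutation of letters, $\chi$ is a product of at most $n$ states from a fixed finite list. Purify it, and apply Hoeffding's inequality to the logarithms of its squared Schmidt coefficients across the cut. This splits the Schmidt decomposition as $\ket\chi=\ket{\chi_0}+\ket{\chi_1}$, where $\|\chi_1\|^2\le2e^{-c'n^{1/3}}$ for some $c'>0$, and the nonzero squared Schmidt coefficients of $\ket{\chi_0}$ lie between $2^{-S_0-n^{2/3}}$ and $2^{-S_0+n^{2/3}}$.

By the product expansion of $\Gamma$, the vector $\Gamma\ket{\chi_0}$ has
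\[
 \text{Schmidt rank}\le O(n^2)\,2^{S_0+n^{2/3}},\qquad
 \text{largest Schmidt coefficient}\le O(n^2)\,2^{(-S_0+n^{2/3})/2}.
\]
Its norm is at least $\frac12n^{-1/2}$ for large $n$. After normalization, the first bound gives entropy at most $S_0+O(n^{2/3})$, and the second gives entropy at least $S_0-O(n^{2/3})$. The normalizations of $\Gamma\ket{\chi_0}$ and $\Gamma\ket\chi$ differ by $o(1)$. So Lemma~\ref{lem:afw} gives $S(D_j^n)_{\chi'}=S_0+o(n)$, uniformly over good $\chi$.

This estimate is two-sided and holds for every $j$. Hence $f(\chi')\le f_0+o(n)$ for good $\chi$, whatever the signs of the $c_j$. All members have $|f(\chi')|=O(n)$, and so
\begin{equation}\label{eq:cost}
 \hat f(\zeta')\le f_0+o(n).
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.} Let $(x_i,\ket{\alpha_i})$ and $(y_j,\ket{\beta_j})$ be the eigenvalues and eigenvectors of $\tau^{\ox n}$ and $\zeta'$. Then
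\[
 2-2F(\zeta',\tau^{\ox n})\le\sum_{i,j}|\langle\alpha_i|\beta_j\rangle|^2(\sqrt{x_i}-\sqrt{y_j})^2
 \le\sum_{i,j}|\langle\alpha_i|\beta_j\rangle|^2\frac{(x_i-y_j)^2}{x_i}=\|\zeta'-\tau^{\ox n}\|_\tau^2 .
\]
By (\ref{eq:corrected}) and Lemma~\ref{lem:uhlmann}, every ensemble with marginal $\zeta'$ is within trace distance $O(t^{3/2})$ of one with marginal $\tau^{\ox n}$. Lemma~\ref{lem:afw} does not depend on $|W|$, so
\[
 n\hat f^\infty(\tau)\le\hat f(\tau^{\ox n})\le\hat f(\zeta')+O(t^{3/2})\,n+O(1).
\]
Insert (\ref{eq:cost}), divide by $n$ and let $n\to\infty$. This gives
\[
 \hat f^\infty(\tau)\le t\,\frac{f(\theta)}m+(1-t)\big(\hat f^\infty(\tau)+\eta\big)+O(t^{3/2}).
\]
The last constant does not depend on $\eta$. Let $\eta\to0$, rearrange and divide by $t$. We obtain $\hat f^\infty(\tau)\le f(\theta)/m+O(t^{1/2})$, and $t\to0$ finishes the proof.\hfill$\square$

\section{Miscellaneous Lemmas and Facts}\label{app:facts}

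The first lemma is the usual number-operator bound for creation and annihilation operators.

\begin{lemma}\label{lem:degree}
Let $e_0$ be a unit vector in a Hilbert space $\cH$, and let $\Pi=\1-\proj{e_0}$. Say that $x\in\cH^{\ox n}$ has degree at most $j$ if it lies in the spectral subspace of $J(\Pi)$ for $[0,j]$. If $x$ has degree at most $j$ and $\langle e_0|O|e_0\rangle=0$, then $J(O)x$ has degree at most $j+1$, and
\[
 \|J(O)x\|\le2\|O\|\sqrt{n(j+1)}\,\|x\|.
\]
\end{lemma}

\begin{proof}
A one-letter operator raises the degree by at most one. Put $y=J(O)x$. Since $O=O\Pi+\Pi O(\1-\Pi)$,
\[
 \|y\|^2\le\|O\|\sum_i\big(\|y\|\,\|\Pi^{(i)}x\|+\|\Pi^{(i)}y\|\,\|x\|\big)\le\|O\|\big(\sqrt{nj}+\sqrt{n(j+1)}\big)\|x\|\,\|y\|,
\]
by the Cauchy--Schwarz inequality.
\end{proof}

We quote the remaining facts from the literature.

\begin{lemma}[\cite{AF,Winter}]\label{lem:afw}
If $\frac12\|\alpha^{UV}-\beta^{UV}\|_1\le\epsilon\le1$, then
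\[
 |S(U|V)_\alpha-S(U|V)_\beta|\le2\epsilon\log|U|+(1+\epsilon)h\Big(\frac\epsilon{1+\epsilon}\Big),
\]
where $h$ is the binary entropy.
\end{lemma}

\begin{lemma}[\cite{Uhlmann,FvdG}]\label{lem:uhlmann}
Every extension of a state arises from its purification by a channel on the purifying system. Given states $\alpha,\beta$ and an extension $\tilde\alpha$ of $\alpha$, there is an extension $\tilde\beta$ of $\beta$ with $F(\tilde\alpha,\tilde\beta)=F(\alpha,\beta)$. An added register that is classical in $\tilde\alpha$ can be taken classical in $\tilde\beta$, by dephasing it. Moreover, $1-F(\alpha,\beta)\le\frac12\|\alpha-\beta\|_1\le\sqrt{1-F(\alpha,\beta)^2}$.
\end{lemma}

\begin{lemma}[Soft covering \cite{CG}]\label{lem:cover}
Let $\sum_wp_w\proj w^W\ox\alpha_w^U$ have marginal $\alpha$ on $U$, and let $\delta>0$. Draw $N\ge2^{k(I(W:U)+\delta)}$ independent words $w(i)$ from $p^{\ox k}$, with associated product states $\alpha_{w(i)}$. There is $c>0$ such that, for large $k$,
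\[
 \mathbb E\,\Big\|\frac1N\sum_i\alpha_{w(i)}-\alpha^{\ox k}\Big\|_1\le2^{-ck}.
\]
\end{lemma}

\begin{lemma}[State splitting and compression \cite{ADHW,Schumacher}]\label{lem:split}
Let Alice hold $U^kV^k$ of a pure state $\ket\alpha^{\ox k}$ on $(UVY)^k$, and let $\delta>0$. She can transfer $U^k$ to Bob, preserving the global state with vanishing error, using $\frac12I(U:Y)+\delta$ qubits and $S(U)-\frac12I(U:Y)+\delta$ ebits per copy. She can also do so with $S(U)+\delta$ qubits per copy and no entanglement, by projecting onto the typical subspace. In that case the error is exponentially small in $k$.
\end{lemma}

\begin{lemma}[Koashi--Imoto decomposition \cite{KI,HJPW}]\label{lem:KI}
The support of $\rho^A$ decomposes as $\bigoplus_cN_c\ox Q_c$, with $\rho^{AR}=\bigoplus_cp_c\,\omega_c^{N_c}\ox\rho_c^{Q_cR}$, in such a way that every channel on this support that fixes $\rho^{AR}$ has Kraus operators of the form $\bigoplus_cU_c^{N_c}\ox\1^{Q_c}$, for some operators $U_c$. We say that the source has no redundant part if every $N_c$ is one-dimensional.
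\end{lemma}

\end{document}
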